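\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Bit Error Rate Limits of Multi-Binary Classifiers
Too Narrow for Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural receivers often decide $I$ bits by applying $I$ linear classifiers to one $d$-dimensional feature. The neural collapse (NC) solution of Xu, Zhou and Li for this task has orthogonal classifiers, so it needs $d\ge I$. We study how much of this width can be saved at a given bit error rate (BER), in the layer-peeled model with independent uniform bits. First, if $d<I$ and the features are linear in the bits, as NC duality requires, then the best BER is $2^{-m+O(\sqrt m)}$ with $m=I/(I-d)$. Second, with nonlinear features and $d/I\to\alpha\in(0,1/2]$, we construct classifiers whose limiting BER is at most $1/2-\sqrt{\alpha(1-\alpha)}$. This is quadratic in the deficit $\delta=1-2d/I$ from Cover's threshold, whereas Gaussian and Fourier classifiers have BER at least linear in $\delta$, up to a logarithm. The analysis identifies a search over error patterns with an exclusion process. Third, for $\delta>0$, all classifiers and features have BER at least $\delta^2/(8\ln(2/\delta))$. The exponent two is therefore optimal. A logarithmic factor between the two bounds remains open.
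\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignal} detection by a deep neural network (DNN) is a multi-binary classification task. A backbone maps the received signal to a feature in $\R^d$, and each of the $I$ transmitted bits is decided by its own linear classifier. Xu, Zhou and Li \cite{xu} analyzed this task in the layer-peeled model, where the features are free variables. They identified a neural collapse (NC) solution, in which the classifiers are orthogonal and each feature is a signed sum of them. They then froze such classifiers in the output and auxiliary layers of federated OFDM receivers.

Orthogonality spends one feature dimension on every bit. Since the classifiers are fixed before training, a designer may replace them by any other family. It is thus natural to ask how narrow the layer can be made, and what is paid in bit error rate (BER).

Cover's theorem \cite{cover} gives part of the answer. If $d/I$ tends to a limit above $1/2$, classifiers in general position can output almost every bit sequence, and below $1/2$ they can output almost none. Counting these sequences does not determine how many bits are wrong below the threshold. Let $\delta=1-2d/I$. Serving about $2d$ bits and guessing the rest gives BER about $\delta/2$, while counting only excludes BERs of smaller order than $\delta^2/\ln(1/\delta)$. Nor does counting tell us which NC properties survive in a narrow layer.

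This paper makes three contributions.
\begin{itemize}
\item[1)] We show that linear features, and hence NC duality, allow almost no saving. For $d<I$ and $m=I/(I-d)$, their best BER is $2^{-m+O(\sqrt m)}$. At a target BER $\eta\to0$, the largest fraction of the width that they can save is $(1+o(1))/\log_2(1/\eta)$.

\item[2)] We construct classifiers and nonlinear features with BER $O(\delta^2+1/I)$ for all $d\le I/2$. When $d/I\to\alpha\in(0,1/2]$, the limiting BER is at most $1/2-\sqrt{\alpha(1-\alpha)}$, which is about $\delta^2/4$ for small $\delta$. The classifiers can be taken to form a unit-norm tight frame.

\item[3)] We prove a lower bound for all classifiers, biases and features, which matches the construction up to a factor $O(\ln(2/\delta))$. For long blocks, the smallest width per bit at target BER $\eta\to0$ is consequently $1/2-\eta^{1/2+o(1)}$.
\end{itemize}

\subsection{Related Works}
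NC was observed in \cite{papyan}, and the layer-peeled model was studied in \cite{fang}. Multi-label versions appear in \cite{li,ma}, and softmax classification with more classes than dimensions in \cite{jiang}. These works describe minimizers of a training loss. Our subject is the smallest BER that a narrow layer permits.

For linear features, the problem resembles the design of signatures and linear receivers for an overloaded multiple-access channel. The achievable signal-to-interference ratios were characterized in \cite{vat}. Such ratios do not determine the BER, since binary interference of almost the signal's power may cause no error at all. The recent bounds of \cite{garg} concern linear representations of sparse inputs, whereas our labels are uniform.

For nonlinear features, three families of classifiers are closest to this work. For independent Gaussian classifiers, Gardner and Derrida \cite{gardner} computed a replica-symmetric trade-off between capacity and errors, and Stojnic \cite{stojnic} proved that it is a valid converse. It forces a limiting BER of order at least $\delta/\ln(1/\delta)$. Grivas, Vergari and Lopez \cite{grivas} proposed Fourier classifiers for narrow sigmoid layers with sparse labels. On uniform labels their BER is at least $\delta/4$; see Remark \ref{rem:signs}. Finally, the oriented matroids of Lawrence and Weinberg \cite{lawrence} were applied to McMullen's problem and its neighborly version in \cite{ramirez,garcia}. After Gale duality, the bound of \cite{garcia} gives a number of errors that is linear in $I-2d$, even for the worst label. We know of no earlier construction with limiting BER $O(\delta^{1+c})$ for any $c>0$.

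Our classifiers belong to the Lawrence family, and the error-free part of our search is the greedy travel of \cite{ramirez}. The new step is to draw the signs at random and run the search for all error budgets together. This produces the exclusion process behind the arctic circle theorem \cite{jps,johansson}, whose limit shape we use. A related link between coalescing walks with paid jumps and last-passage percolation appears in \cite{veto}. Our general lower bound applies the sampling idea of Clarkson and Shor \cite{clarkson}. Lemma \ref{lem:depth} is a dimension-free estimate in the spirit of \cite{montgomery,dfm}.

\subsection{Organization}
Section \ref{sec:model} defines the problem and states the two lower bounds. Section \ref{sec:construction} presents the construction and relates the results to signal detection. Section \ref{sec:numbers} evaluates the bounds, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

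\section{Multi-Binary Classification with Narrow Features}\label{sec:model}

\subsection{Problem Description}
As in \cite{xu}, the label $s$ is uniform on $\{0,1\}^I$, and bit $i\in[I]=\{1,\ldots,I\}$ has two weight vectors $\bw_{i,0},\bw_{i,1}\in\R^d$. Write $y_i=2s_i-1$. The decision depends only on $\bw_i=\bw_{i,1}-\bw_{i,0}$, which we call the $i$th classifier. We set $\sgn(0)=+1$, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
A detector of width $d$ consists of classifiers $\bw_i\in\R^d$ and biases $b_i\in\R$, $i\in[I]$, and a feature map $\bh:\{\pm1\}^I\to\R^d$. Its BER is
\begin{equation}
\frac1I\sum_{i=1}^I\Pb\Big(\sgn\big(\langle\bw_i,\bh(\by)\rangle+b_i\big)\ne y_i\Big),
\end{equation}
where $\by$ is uniform. Let $\beta(I,d)$ be the smallest BER of any detector of width $d$. Let $\beta_{\rm lin}(I,d)$ be the smallest BER among those with $\bh(\by)=\bV\by$ for some $\bV\in\R^{d\times I}$.
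\end{definition}

In this notation, the NC solution of \cite{xu} has the following properties.
\begin{itemize}
\item NC1: the feature depends only on the label.
\item NC2: $\bw_{i,1}=-\bw_{i,0}$, and the $\bw_i$ are orthogonal with equal norms.
\item NC3 (duality): $\bh(\by)=c\sum_i y_i\bw_i$ for a constant $c$.
\end{itemize}
A nonzero NC solution exists only if $d\ge I$, and in that range $\beta(I,d)=\beta_{\rm lin}(I,d)=0$.

\subsection{Linear Features}
We first give up orthogonality and keep the features linear.

\begin{theorem}\label{thm:linear}
Let $1\le d<I$ and $m=I/(I-d)$. Then
\begin{equation}\label{eq:linear}
\frac{1}{2m^2}\,2^{-(\sqrt m+2)^2}\le\beta_{\rm lin}(I,d)\le 2^{-\lfloor m\rfloor}.
\end{equation}
The upper bound holds for a detector satisfying NC3.
\end{theorem}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

\begin{remark}
The BER of linear features can tend to zero only if $\liminf d/I\ge1$. The detector giving the upper bound places the classifiers on mutually orthogonal regular simplices. Thus the simplex geometry of multi-class NC attains the best exponent for narrow multi-binary layers with linear features.
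\end{remark}

\subsection{Arbitrary Features}
The next bound places no restriction on the feature map.

\begin{theorem}\label{thm:converse}
Let $1\le d\le I/2$ and $\delta=1-2d/I$. Then $\beta(I,d)\ge1/(4I)$. If $\delta>0$, then also
\begin{equation}\label{eq:converse}
\beta(I,d)\ge\sup_{0<p<\delta}\frac{(\delta-p)^2}{2\ln(1/p)}\ge\frac{\delta^2}{8\ln(2/\delta)}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\begin{remark}
As $\delta\to0$, the choice $p=\delta/\ln(1/\delta)$ gives $(1-o(1))\,\delta^2/(2\ln(1/\delta))$. This is twice the bound obtained by combining Cover's count with the rate-distortion function of a binary source.
\end{remark}

\section{Classifiers with Quadratic Bit Error Rate}\label{sec:construction}
We now show that the power $\delta^2$ in \eqref{eq:converse} is attained. We describe the classifiers first and then the search that assigns a feature to each label.

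\subsection{Signed Vandermonde Classifiers}
Given signs $a_{\ell,i}\in\{\pm1\}$ for $\ell,i\in[I]$, and $d\le I$, define
\begin{equation}\label{eq:classifiers}
\bw_i=\big(a_{\ell,i}\,9^{\ell i}\big)_{\ell\in[d]},\qquad b_i=0.
\end{equation}
We call the coordinates $\ell$ \emph{levels}. Given a nondecreasing map $\pi:[I]\to[d]$ and signs $\sigma_1,\ldots,\sigma_d$, put $t_r=|\{i:\pi(i)\le r\}|$ and define the feature $\bh$ by
\begin{equation}\label{eq:feature}
h_\ell=\sigma_\ell\,9^{-\sum_{r<\ell}(t_r+1/2)},\qquad \ell\in[d].
\end{equation}
Lemma \ref{lem:dominant} shows that level $\pi(i)$ dominates the $i$th logit, so that
\begin{equation}\label{eq:decision}
\sgn\langle\bw_i,\bh\rangle=\sigma_{\pi(i)}\,a_{\pi(i),i}.
\end{equation}
Each level therefore serves an interval of bits, on which it outputs its row of signs or the negative of that row.

\subsection{The Feature Search}
Suppose that we read the bits in order and the current level disagrees with the next bit. We may open a new level, or we may accept an error. Accepting an error saves one level immediately. It also changes the row against which the later bits are compared, so a well-placed error can save many levels.

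Algorithm \ref{alg} exploits this by keeping one \emph{candidate} for each error budget $k$. A candidate is a pair $(\pi,\sigma)$ defined on the bits read so far.

\begin{algorithm}[!t]
\caption{Feature search for a label $\by$}\label{alg}
\begin{algorithmic}[1]
\STATE Give each candidate $k=0,\ldots,I-1$ the values $\pi(1)=1$ and $\sigma_1=a_{1,1}y_1$.
\FOR{step $i=1,\ldots,I-1$}
\STATE Let $X_k$ be the level $\pi(i)$ of candidate $k$.
\FOR{all $k$ simultaneously}
\IF{$k\ge1$ and $X_k=X_{k-1}$ ($k$ is \emph{blocked})}
\STATE Replace candidate $k$ by candidate $k-1$ as it was before this step, and set $\pi(i+1)=X_k$.
\ELSIF{$\sigma_{X_k}a_{X_k,i+1}=y_{i+1}$}
\STATE Set $\pi(i+1)=X_k$.
\ELSE
\STATE \emph{Move}: set $\pi(i+1)=X_k+1$ and $\sigma_{X_k+1}=a_{X_k+1,i+1}y_{i+1}$.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Let $K$ be the smallest index whose candidate has $\pi(I)\le d$. Set its unused signs to $+1$ and return \eqref{eq:feature}.
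\end{algorithmic}
\end{algorithm}

To state its performance, let $\omega_{k,n}$, $k,n\ge1$, be independent with $\Pb(\omega_{k,n}=r)=2^{-r}$ for $r=1,2,\ldots$ Set $G(0,n)=G(k,0)=0$ and
\begin{align}
G(k,n)&=\max\{G(k-1,n),G(k,n-1)\}+\omega_{k,n},\label{eq:lpp}\\
U(I,d)&=\frac1I\sum_{k\ge1}\Pb\big(G(k,d)<I\big).\label{eq:U}
\end{align}

\begin{theorem}\label{thm:main}
For all $1\le d\le I$, there is a detector of width $d$ with zero biases and BER at most $U(I,d)$, whose classifiers satisfy $\|\bw_i\|=1$ and $\sum_i\bw_i\bw_i^T=(I/d)\mathbf{I}_d$. Moreover:
\begin{itemize}
\item[1)] If $I\to\infty$ and $d/I\to\alpha\in(0,1/2]$, then
\begin{equation}\label{eq:circle}
\limsup U(I,d)\le\tfrac12-\sqrt{\alpha(1-\alpha)}.
\end{equation}
\item[2)] There is an absolute constant $C$ such that $U(I,d)\le C(\delta^2+1/I)$ whenever $\delta=1-2d/I\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
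\end{proof}

Together with Theorem \ref{thm:converse}, this gives, for $1\le d<I/2$,
\begin{equation}\label{eq:both}
\frac{\delta^2}{16\ln(2/\delta)}+\frac1{8I}\le\beta(I,d)\le C\Big(\delta^2+\frac1I\Big).
\end{equation}
In particular, $\beta(I,d)=\Theta(1/I)$ throughout the window $0\le I-2d=O(\sqrt I)$.

\begin{remark}
Take $\bw_{i,1}=-\bw_{i,0}=\bw_i/2$. The detector then satisfies NC1, and it satisfies NC2 with orthogonality relaxed to the tight frame condition. It gives up NC3, which Theorem \ref{thm:linear} shows to be necessary for a vanishing BER at these widths.
\end{remark}

\begin{remark}\label{rem:signs}
The choice of signs matters. If all $a_{\ell,i}=1$, the output has at most $d-1$ sign changes, as it does for the Fourier classifiers of \cite{grivas}. A uniform label has $(I-1)/2$ sign changes on average, and one error removes at most two. The BER is then at least $\delta/4$.
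\end{remark}

\subsection{Application to Signal Detection}
Consider a receiver that decides $I$ independent uniform bits by fixed affine classifiers on a layer of width $d$. The proof of Theorem \ref{thm:converse} bounds the errors of the best feature for each label. The theorem therefore holds for every channel, signal-to-noise ratio, backbone and training method, and for an auxiliary layer as well as an output layer. The lower bound of Theorem \ref{thm:linear} extends to features $\bV\by+\mathbf{n}$ with $(\bV,\mathbf{n})$ random and independent of $\by$: condition on them and absorb $\mathbf{n}$ into the biases.

The upper bounds are statements about the layer-peeled model, where the feature is chosen with knowledge of the label. The entries of \eqref{eq:classifiers} span an exponentially large range, and the normalized margins can be very small. We do not claim that this detector is robust to feature noise, or that cross-entropy training finds it.

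\section{Numerical Evaluation}\label{sec:numbers}
Table \ref{tab} evaluates the formulas as $I\to\infty$; no simulation is involved. The first baseline applies an NC solution to $d$ bits and guesses the others. The second serves about $2d$ bits by Cover's theorem and guesses the others. The last column uses \eqref{eq:converse} with $p=0.08$, $0.024$, $0.01$ and $0.0006$, respectively. In all four rows, the construction is within a factor of five of the lower bound. At $d/I=0.45$, its BER is about twenty times smaller than that of the better baseline.

\begin{table}[!t]
\caption{Limiting BER at different widths}\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
$d/I$ & NC, $d$ bits & $2d$ bits & Upper \eqref{eq:circle} & Lower \eqref{eq:converse}\\
\midrule
$0.25$ & $0.375$ & $0.25$ & $6.7\cdot10^{-2}$ & $3.4\cdot10^{-2}$\\
$0.40$ & $0.300$ & $0.10$ & $1.0\cdot10^{-2}$ & $4.1\cdot10^{-3}$\\
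$0.45$ & $0.275$ & $0.05$ & $2.5\cdot10^{-3}$ & $8.7\cdot10^{-4}$\\
$0.495$ & $0.253$ & $0.005$ & $2.5\cdot10^{-5}$ & $5.9\cdot10^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We bounded the BER of multi-binary layers that are too narrow for an NC solution. In the layer-peeled model with uniform bits, linear features need almost one dimension per bit at small BER. Nonlinear features need half a dimension per bit, and below that width the best limiting BER is $\delta^{2+o(1)}$ as $\delta\to0$. We have not decided whether the logarithm in \eqref{eq:both} belongs to the true answer. It would also be useful to know how much of the gain survives a margin constraint.

\appendices
\section{Proofs of the Theorems}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:depth}
Let $\by$ be uniform on $\{\pm1\}^n$. For all $\bc\in\R^n$ and $\bu\in[-1,1]^n$,
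\begin{equation}
\Pb\big(\langle\bc,\by\rangle\ge\langle\bc,\bu\rangle\big)\ge2^{-(\|\bu\|+2)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Call the event $\mathcal{E}$ and let $r=\|\bu\|+1$. It occurs whenever $y_j=\sgn c_j$ on the support of $\bc$. If this support has at most $r^2$ elements, then $\Pb(\mathcal{E})\ge2^{-r^2}$ and we are done.

Otherwise, let $\bv$ be obtained by clipping the entries of $\bc$ to $[-1,1]$. Multiplying $\bc$ by a positive number does not change $\mathcal{E}$, so by continuity we may assume $\|\bv\|=r$. Let $\Q$ be the product law on $\{\pm1\}^n$ with mean $\bv$. Since $(c_j-v_j)(v_j-u_j)\ge0$ for every $j$,
\begin{equation}
\E_\Q\langle\bc,\by\rangle-\langle\bc,\bu\rangle\ge\langle\bv,\bv-\bu\rangle\ge r^2-r\|\bu\|=r.
\end{equation}
Also $\Var_\Q\langle\bc,\by\rangle=\sum_jc_j^2(1-v_j^2)\le r^2$, because $c_j=v_j$ whenever $|v_j|<1$. Cantelli's inequality gives $q:=\Q(\mathcal{E})\ge1/2$.

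On the support of $\Q$, the log-likelihood ratio of $\Q$ to $\Pb$ is $\Lambda=\sum_j\ln(1+v_jy_j)$. It satisfies
\begin{align}
\E_\Q\Lambda&=\sum_j\sum_{k\ge1}\frac{v_j^{2k}}{2k(2k-1)}\le r^2\ln2,\\
\Var_\Q\Lambda&=\sum_{j:|v_j|<1}(1-v_j^2)\operatorname{artanh}^2v_j\le r^2.
\end{align}
The first bound uses $\sum_k1/(2k(2k-1))=\ln2$. The second uses $t^2\le\sinh^2t$ at $t=\operatorname{artanh}v_j$. Applying the Cauchy--Schwarz inequality to the covariance of $\Lambda$ and $\mathbf{1}_{\mathcal{E}}$ gives
\[
\E_\Q[\Lambda\mid\mathcal{E}]\le\E_\Q\Lambda+r\sqrt{(1-q)/q}\le r^2\ln2+r.
\]
By Jensen's inequality,
\[
\Pb(\mathcal{E})\ge q\,\E_\Q[e^{-\Lambda}\mid\mathcal{E}]\ge\tfrac12\,2^{-r^2}e^{-r}\ge2^{-(r+1)^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
For any $n$ classifiers and biases, the decision vector takes at most $\sum_{r\le d}\binom nr$ values as $\bh$ ranges over $\R^d$.
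\end{lemma}
\begin{proof}
Choose one feature for each decision vector. Raising all biases by a sufficiently small positive amount preserves these decisions and makes all their logits nonzero. The chosen features then lie in distinct open cells of an arrangement of at most $n$ hyperplanes in $\R^d$. By Schl\"afli's classical bound, there are at most $\sum_{r\le d}\binom nr$ such cells.
\end{proof}

\begin{lemma}\label{lem:dominant}
For the classifiers \eqref{eq:classifiers} and the feature \eqref{eq:feature}, every logit is nonzero and \eqref{eq:decision} holds.
\end{lemma}
\begin{proof}
Fix $i$ and let $T_\ell=9^{\ell i}|h_\ell|$, so that $T_{\ell+1}/T_\ell=9^{i-t_\ell-1/2}$. If $\ell<\pi(i)$, then $t_\ell\le i-1$ and this ratio is at least $3$. If $\ell\ge\pi(i)$, then $t_\ell\ge i$ and it is at most $1/3$. As there are finitely many levels,
\[
\sum_{\ell\ne\pi(i)}T_\ell<2T_{\pi(i)}\sum_{r\ge1}3^{-r}=T_{\pi(i)}.
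\]
Hence $\langle\bw_i,\bh\rangle=\sum_\ell\sigma_\ell a_{\ell,i}T_\ell$ is nonzero and has the sign of its term $\ell=\pi(i)$.
\end{proof}

\begin{lemma}\label{lem:search}
In Algorithm \ref{alg}, the index $K$ exists and the returned feature causes at most $K$ errors. If the $a_{\ell,i}$ are independent uniform signs, then $\E K=I\,U(I,d)$ for every fixed $\by$.
\end{lemma}
\begin{proof}
By induction on the step, candidate $k$ has at most $k$ bits with $\sigma_{\pi(i)}a_{\pi(i),i}\ne y_i$. Indeed, an unblocked candidate gains no such bit, while a blocked one inherits at most $k-1$ and gains at most one. Another induction shows that candidate $k$ does not move in the first $k$ steps. Candidate $I-1$ thus ends at level $1$, so $K$ exists. Lemma \ref{lem:dominant} now gives the first claim.

The order $X_0\ge X_1\ge\cdots$ is preserved, since a candidate $k\ge1$ moves by one level and only when $X_k<X_{k-1}$. Consequently, the unblocked candidates occupy distinct levels. At step $i$ they test distinct entries $a_{X_k,i+1}$ of a column that has not been used before. Conditionally on the past, each unblocked candidate therefore moves with probability $1/2$, independently of the others, and each blocked candidate stays.

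We may generate a process with these transition probabilities as follows. Attach an independent infinite sequence of fair coins to each pair $(k,n)$. Whenever candidate $k-1$ is unblocked at level $n$, it reads the next coin of that sequence and moves on heads. Let $\omega_{k,n}$ be the position of the first head, and let the process run forever.

Candidate $k-1$ becomes unblocked at level $n$ once it has made $n-1$ moves and, if $k\ge2$, candidate $k-2$ has made $n$ moves. It remains unblocked until it moves, $\omega_{k,n}$ steps later. Its $n$th move therefore occurs at step $G(k,n)$ of \eqref{eq:lpp}. It ends above level $d$ after $I-1$ steps exactly when $G(k,d)<I$. Since the levels are ordered, $K$ has the law of $|\{k\ge1:G(k,d)<I\}|$. Taking expectations proves the second claim.
\end{proof}

The last lemma is the shape theorem for geometric last-passage percolation \cite{jps}, \cite[Theorem 1.1]{johansson}. We state it for parameter $1/2$, with the weights shifted to start at $1$.

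\begin{lemma}\label{lem:shape}
For fixed $x,z>0$, as $n\to\infty$, the ratio $G(\lfloor xn\rfloor,\lfloor zn\rfloor)/n$ converges in probability to
\begin{equation}
g(x,z)=2x+2z+2\sqrt{2xz}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}
\emph{Upper bound.} Partition $[I]$ into $I-d$ blocks of size at least $\lfloor m\rfloor$. Identify $\R^d$ with the subspace of $\R^I$ whose vectors sum to zero on each block. Let $\bw_i$ be the orthogonal projection of the $i$th unit vector $\mathbf{e}_i$ onto it, and take $b_i=0$ and $\bh(\by)=\sum_iy_i\bw_i$. The $i$th logit equals $y_i$ minus the mean of $\by$ over the block of $i$. The decision is wrong only if that whole block equals $-1$, which has probability at most $2^{-\lfloor m\rfloor}$.

\emph{Lower bound.} Fix a detector with $\bh(\by)=\bV\by$. We select one bit for each $q=I-d,I-d-1,\ldots,1$. At stage $q$, there are $d+q$ unselected bits. Let $N$ be the space of vectors in $\ker\bV$ supported on them, so that $\dim N\ge q$. Let $\mathbf{P}$ be the orthogonal projection onto $N$, and select an index $i$ maximizing $P_{ii}$. Taking the trace gives $P_{ii}\ge q/(d+q)$. In particular, $i$ has not been selected before.

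Put $\bu=\mathbf{P}\mathbf{e}_i/P_{ii}\in\ker\bV$. Since $|P_{ji}|\le\sqrt{P_{jj}P_{ii}}\le P_{ii}$, we have
\begin{equation}
u_i=1,\quad |u_j|\le1,\quad\sum_{j\ne i}u_j^2=\frac1{P_{ii}}-1\le\frac dq.
\end{equation}
With $\bc=\bV^T\bw_i$, the $i$th logit is $c_iy_i+Z+b_i$, where $Z=\sum_{j\ne i}c_jy_j$ is symmetric and independent of $y_i$. From $\langle\bc,\bu\rangle=0$ we get $c_i=\sum_{j\ne i}c_j(-u_j)$. Lemma \ref{lem:depth} yields
\begin{equation}
\Pb(Z\ge c_i)=\Pb(Z\le-c_i)\ge2^{-(\sqrt{d/q}+2)^2}.
\end{equation}
If $b_i\ge0$, bit $i$ is wrong when $y_i=-1$ and $Z\ge c_i$. If $b_i<0$, it is wrong when $y_i=1$ and $Z\le-c_i$. Summing over the selected bits,
\begin{equation}
\beta_{\rm lin}(I,d)\ge\frac1{2I}\sum_{q=1}^{I-d}2^{-(\sqrt{d/q}+2)^2}.
\end{equation}
At least $(I-d)/m=I/m^2$ terms have $q\ge(I-d)(1-1/m)=d/m$. Keeping only these terms proves \eqref{eq:linear}. \qed

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:converse}
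Fix the classifiers and biases. Let $e(\by)$ be the smallest number of errors on the label $\by$ over all $\bh\in\R^d$. The BER is at least $\E e(\by)/I$. By Lemma \ref{lem:count},
\[
\E e(\by)\ge\Pb(e(\by)\ge1)\ge\Pb(\Bin(I,1/2)>d)\ge1/4,
\]
which is the first claim.

Now let $0<p<\delta$. Delete each index with probability $p$, independently of the others and of $\by$, and let $J$ be the remaining set. Let $\mathcal{F}$ be the event that some feature decides all bits in $J$ correctly. It occurs if the errors of a best feature for $\by$ are all deleted. By Jensen's inequality,
\begin{equation}\label{eq:Flower}
\Pb(\mathcal{F})\ge\E\,p^{e(\by)}\ge p^{\E e(\by)}.
\end{equation}
Given $J$, Lemma \ref{lem:count} bounds the probability of $\mathcal{F}$ by $\Pb(\Bin(|J|,1/2)\le d)$. Averaging over $J$ and using Hoeffding's inequality,
\begin{equation}\label{eq:Fupper}
\Pb(\mathcal{F})\le\Pb\Big(\Bin\Big(I,\frac{1-p}2\Big)\le d\Big)\le e^{-(\delta-p)^2I/2}.
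\end{equation}
Comparing \eqref{eq:Flower} with \eqref{eq:Fupper} gives the first inequality in \eqref{eq:converse}, and $p=\delta/2$ gives the second. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Averaging Lemma \ref{lem:search} over $\by$ shows that some fixed choice of the $a_{\ell,i}$ gives BER at most $U(I,d)$. This detector has finitely many logits, all nonzero. We can therefore perturb its classifiers, without changing any decision, so that every $d$ of them are linearly independent.

For such vectors, Forster's theorem \cite{forster} provides an invertible matrix $\mathbf{T}$ such that the unit vectors $\bw_i'=\mathbf{T}\bw_i/\|\mathbf{T}\bw_i\|$ satisfy $\sum_i\bw_i'\bw_i'^T=(I/d)\mathbf{I}_d$. With the features $\mathbf{T}^{-T}\bh(\by)$, each logit changes by a positive factor. This proves the existence claim.

It remains to estimate $U(I,d)$. We use that $G$ is increasing in both arguments and that $G(k,d)\ge k$. In particular, the terms of \eqref{eq:U} with $k\ge I$ vanish, and $U(I,d)\le1$.

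\emph{Part 1).} The nonnegative solution of $g(x,\alpha)=1$ is
\[
x_*=\tfrac12\big(\sqrt{1-\alpha}-\sqrt\alpha\big)^2=\tfrac12-\sqrt{\alpha(1-\alpha)}.
\]
Fix $x>x_*$ and choose $0<z<\alpha$ with $g(x,z)>1$. For large $I$,
\[
U(I,d)\le x+\Pb\big(G(\lfloor xI\rfloor,\lfloor zI\rfloor)<I\big).
\]
The probability tends to zero by Lemma \ref{lem:shape}. Letting $x\downarrow x_*$ proves \eqref{eq:circle}.

\emph{Part 2).} Since $U\le1$, we may assume $\delta\le1/24$. Then $144\delta^2I\le I/4\le d$.

Fix $1\le k\le d$, and cut $[d]$ into $k$ consecutive intervals of lengths $m_r\ge d/(2k)$. Let $S_r$ and $S_r'$ be the sums of $\omega_{r,n}$ and of $\omega_{r+1,n}$ over $n$ in the $r$th interval. By \eqref{eq:lpp}, $G(k+1,d)$ is the largest weight of a monotone lattice path from $(1,1)$ to $(k+1,d)$. Such a path can cross every interval along the better of its two rows. Hence
\begin{equation}
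G(k+1,d)\ge\sum_{r=1}^k\max\{S_r,S_r'\}=Y_1+Y_2,
\end{equation}
where $Y_1=\frac12\sum_r(S_r+S_r')$ and $Y_2=\frac12\sum_r|S_r-S_r'|$.

For independent weights $\omega,\omega'$, we have $\E\omega=2$, $\E\omega^2=6$ and $\E|\omega-\omega'|=4/3$. Thus $\E Y_1=2d$. Khintchine's inequality \cite{szarek} states that $\E|\sum_nc_n\xi_n|\ge\|\bc\|/\sqrt2$ for independent uniform signs $\xi_n$. Apply it conditionally on the magnitudes of the symmetric differences $\omega_{r,n}-\omega_{r+1,n}$, and use $\|\bc\|\ge\|\bc\|_1/\sqrt{m_r}$. This gives $\E|S_r-S_r'|\ge\frac43\sqrt{m_r/2}$, and so $\E Y_2\ge\sqrt{kd}/3$.

If $Y=\sum_jZ_j$ with independent $Z_j\ge0$, then for $t>0$,
\begin{equation}
\Pb(Y\le\E Y-t)\le\exp\Big(-\frac{t^2}{2\sum_j\E Z_j^2}\Big).
\end{equation}
This follows from Chernoff's method and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The sum of second moments is $3d$ for $Y_1$, viewed as a sum of $2d$ halved weights, and it is $d$ for $Y_2$. Taking $t=\sqrt{kd}/12$ for both, we obtain
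\begin{equation}
\Pb\big(G(k+1,d)<2d+\sqrt{kd}/6\big)\le2e^{-k/864}.
\end{equation}
If $k\ge144\delta^2I$, then $2d+\sqrt{kd}/6\ge2d+\delta I=I$. This applies to $k=d$, and by monotonicity the bound for $k=d$ also covers $d<k<I$. Therefore
\[
I\,U(I,d)\le1+144\delta^2I+2\sum_{k\ge1}e^{-k/864}+2Ie^{-d/864}.
\]
Since $d\ge I/4$, the last two terms are bounded by an absolute constant. \qed

\end{document}
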